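# The Limits of Sharing Incentive in Cloud Computing Systems with Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sharing incentive a truthful and Pareto optimal mechanism can provide on heterogeneous servers. The DRFH mechanism of Wang, Li and Liang may give a user less than an equal split of every server. When each user has one type of task, the Kalai-Smorodinsky mechanism is known to remove this defect. We show that the defect is unavoidable when a job may consist of several task types. Let $\eta\in(0,1]$ be the sum, over all servers, of the server's smallest resource share. With $n$ users, DRFH remains truthful, envy-free and Pareto optimal, and gives each user at least a fraction $n\eta/(n-1+\eta)$ of what it runs under the equal split. For every $n\ge2$ and $\eta<1$, no deterministic, truthful and Pareto optimal mechanism for jobs with up to three task types guarantees a larger fraction on all two-server clusters with this $\eta$. The proof uses $n+2$ resources. Two resources suffice if the mechanism is also envy-free, or if $n=2$. With only two task types and $n+1$ resources, the best worst-case fraction still tends to zero with $\eta$ for each fixed $n$. As in the DRFH model, tasks are divisible and users may use their allocations freely within each server.

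## I. Introduction

Users have a reason to share a cluster only if they do about as well as they would with a private part of it. This requirement is known as *sharing incentive*. On a single server, Dominant Resource Fairness (DRF) [2] provides it together with truthfulness, envy-freeness and Pareto optimality. Wang, Li and Liang [1] extend DRF to heterogeneous servers. Their mechanism, DRFH, keeps the last three properties but loses sharing incentive.

Later work suggests that this loss is an accident of design. The Kalai-Smorodinsky (KS) mechanism measures a user's progress against what the user could run alone in the cluster, and it has all four properties on heterogeneous servers [3], [4]. This result, like [1], assumes that all tasks of a user have the same demand.

Many jobs, however, combine different tasks in fixed proportions, such as workers and parameter servers, or web servers and caches. On a single server this makes no difference, since DRF can be applied to the sum of the demands. On heterogeneous servers the parts of a job can run in different places, and a user can lie about how its job divides into parts. We will see that KS is vulnerable to such lies, while DRFH is not.

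This paper shows that, for such jobs, *the worst-case sharing incentive of DRFH cannot be improved*. We measure heterogeneity by the *overlap* $\eta$ of the cluster, which is 1 exactly when all servers hold the resources in the same proportions. The *sharing ratio* of a mechanism is the fraction of the equal-split job count that it guarantees to every user. We prove that on every cluster DRFH has sharing ratio at least

$$\alpha^*(n,\eta)=\frac{n\eta}{n-1+\eta}.$$

Our main result (Proposition 3) is a matching impossibility for all deterministic, truthful and Pareto optimal mechanisms that accept three task types. It holds for any number of users and assumes no symmetry or envy-freeness. Table I lists it with three companion results for fewer resources or task types.

**Table I.** Upper bounds on the sharing ratio of deterministic, truthful and Pareto optimal mechanisms on two servers with overlap $\eta<1$. Here $\delta>0$ is arbitrary.

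| Task types | Resources | Further assumption | Clusters | Bound |
|---|---|---|---|---|
| 3 | $n+2$ | none | worst case | $\alpha^*+\delta$ |
| 3 | 2 | envy-freeness | worst case | $\alpha^*+\delta$ |
| 3 | 2 | $n=2$ | all | $\alpha^*$ |
| 2 | $n+1$ | none | worst case | $\frac{n\eta}{1+(n-1)\eta}+\delta$ |

For example, on the cluster used as the running example of [1], the best sharing ratio for two users with up to three task types is exactly $4/9$, and DRFH attains it.

## II. Related Work

Ghodsi *et al.* [2] introduce DRF. Wang *et al.* [1] propose DRFH and examine its sharing incentive by simulation, and their journal version [5] establishes a weaker form of service isolation. The closest positive result is due to Friedman *et al.* [3], who apply the KS solution to multiple machines. For divisible tasks of one type per user, it is truthful and Pareto optimal with sharing ratio 1. This approach has been extended to placement constraints [4] and external resources [6]. Khamse-Ashari *et al.* [7] obtain sharing incentive through per-server objectives. All of these works describe a user by one demand vector.

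As for negative results, Parkes *et al.* [8] show that truthfulness, Pareto optimality and sharing incentive conflict when tasks are indivisible. Lou and Luo [9] bound the welfare of truthful mechanisms on a single resource pool. Mo *et al.* [10] find conflicts between truthfulness, fairness and throughput when users have private speedups on different GPUs. In our model tasks are divisible, and a task's demand is the same on every server.

Impossibility results for exchange economies go back to Hurwicz [11]. Schummer [12] treats two agents with linear preferences. For classical preferences, Serizawa and Weymark [13] and Momi [14] rule out minimum guarantees with many agents. These theorems do not apply here, and indeed DRFH has a positive guarantee. The reason is that a scheduler hands out only the resources that the reported job needs, which restricts what a liar can use.

We borrow three ideas from the economics literature. Our misreports capture the gains from trade, as in [11]. Our two-user proof compares linear preferences across a tie, as in [12]. Lemma 2 is the alternating-sum identity used by Walker [15] to study budget balance.

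## III. System Model and Allocation Properties

### A. Basic Setting

A cluster has $k$ servers and $m$ resources. Server $l$ has a positive capacity vector $\mathbf c_l$, normalized so that $\sum_l\mathbf c_l=\mathbf 1$. The *overlap* of the cluster is

$$\eta=\sum_l\min_r c_{lr}.$$

The running example of [1] has one server with 2 CPUs and 12 GB, and another with 12 CPUs and 2 GB. Its overlap is $2/7$. The Google cluster in Table I of [1] has overlap about $0.87$.

The users are $U=\{1,\dots,n\}$, with $n\ge2$. A *job with $p$ task types* is a list $J=(\mathbf D^1,\dots,\mathbf D^p)$ of positive demand vectors. Running $x$ jobs means running $x$ tasks of each type, on any servers. Tasks are divisible, so other fixed proportions are obtained by scaling the vectors. The *total demand* of $J$ is $\mathbf D=\sum_t\mathbf D^t$. The model of [1] is the case $p=1$.

### B. Resource Allocation

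An allocation $\mathbf A_i$ gives user $i$ a resource vector $\mathbf A_{il}$ on each server $l$, subject to $\sum_i\mathbf A_{il}\le\mathbf c_l$. The number of jobs $N(J,\mathbf A_i)$ that fit in it is the largest $x$ for which there is a *placement* $y_{tl}\ge0$ with

$$\sum_l y_{tl}=x\quad\text{for all }t,\qquad \sum_t y_{tl}\mathbf D^t\le\mathbf A_{il}\quad\text{for all }l.$$

We write $h(J)$ for the number of jobs that fit in the whole cluster. A share $1/n$ of every server therefore runs $h(J)/n$ jobs.

### C. Allocation Mechanism and Desirable Properties

Fix the cluster and $n$. A mechanism is a deterministic map from profiles of reported jobs $(J_1,\dots,J_n)$ to allocations. Let $x_i=N(J_i,\mathbf A_i)$.

*Envy-freeness:* $x_i\ge N(J_i,\mathbf A_j)$ for all $i,j$.

*Pareto optimality:* No allocation raises some $x_i$ without lowering another. *Weak* Pareto optimality requires only that no allocation raises every $x_i$.

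*Truthfulness:* $x_i\ge N(J_i,\mathbf A_i')$ whenever user $i$ can obtain $\mathbf A'_i$ by changing its own report.

*Sharing ratio:* This is the infimum of $nx_i/h(J_i)$ over all users and profiles. Ratio 1 is full sharing incentive.

We may assume that allocations are *non-wasteful*, meaning that the mechanism picks a placement of $x_i$ jobs and gives user $i$ exactly what it consumes. Revoking unused resources preserves every $x_i$, and cannot raise the value of a lie or of another user's allocation.

### D. The KS Mechanism and Its Manipulation

KS equalizes $x_i/h(J_i)$ at the highest feasible value. Consider the running example with three users, and write demands as (CPUs, GB). User 1 has the single task $(1,1)$, so $h=4$. Users 2 and 3 have the tasks $(1,\frac14)$ and $(0,\frac34)$, so $h=10$. Ten jobs fit in total, and KS gives user 1 exactly $10\cdot4/24=5/3$ of them.

Now let user 1 split its task and report $(1,\frac23)$ and $(0,\frac13)$. Its value of $h$ rises to 5, and it receives $10\cdot5/25=2$ jobs. Ten jobs fit only if all the memory of server 2 goes to the tasks $(1,\frac14)$. User 1 thus holds $(2,2)$ on server 1 and runs 2 true jobs instead of $5/3$. The gain persists when the zeros are replaced by small positive numbers.

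## IV. The Optimal Sharing Ratio

In this section, we compute the sharing ratio of DRFH. We then show that no truthful and Pareto optimal mechanism has a better worst case.

### A. Analysis of DRFH

A user that runs $x_i$ jobs of total demand $\mathbf D_i$ has *global dominant share* $x_i\|\mathbf D_i\|_\infty$. DRFH chooses a placement that gives all users the same share $g$, with $g$ as large as possible. The arguments of [1] carry over to our jobs.

**Proposition 1 (Essential properties).** *For any number of task types, DRFH is envy-free, Pareto optimal and truthful.*

**Proof:** Each user holds at most $g$ of each resource in total. No job obtains a share above $g$ from such an allocation, which proves envy-freeness.

Suppose that some placement gives every user at least $g$ and gives user $j$ more. Removing a small fraction of $j$'s jobs frees a positive amount of every resource on some server. All users can then exceed $g$, a contradiction.

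Finally, let a lie change the common share to $g'$. If $g'\le g$, the liar's true share is at most $g$, as above. If $g'>g$, its true share is again at most $g$, for otherwise all users could exceed $g$ at the original profile. ∎

**Proposition 2 (Sharing ratio of DRFH).** *On every cluster with overlap $\eta$, DRFH has sharing ratio at least $\alpha^*(n,\eta)$. Equality holds if jobs may have $k$ task types.*

**Proof:** Scale the jobs so that $\|\mathbf D_j\|_\infty=1$, and let $h_j=h(J_j)\le1$. Server $l$ alone can run $\min_r c_{lr}$ jobs of any user, so $h_j\ge\eta$. Dividing every server in proportion to $1/h_j$ shows that $g\ge1/\sum_j h_j^{-1}$. Hence

$$\frac g{h_i}\ge\frac1{1+(n-1)h_i/\eta}\ge\frac\eta{n-1+\eta}.$$

For equality, give user 1 the job $(\mathbf c_1,\dots,\mathbf c_k)$, so that $h_1=1$, and give the others the single task $\mathbf 1$. On each server $l$, put price 1 on one resource attaining $\min_r c_{lr}$ and price 0 on the rest. The cluster is worth $\eta$. Wherever it is placed, a job of user 1 costs at least $\eta$, and any other job costs 1. Thus $g(\eta+n-1)\le\eta$. ∎

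### B. Preliminary Lemmas

Our constructions are simpler with zero demands. The first lemma allows us to use them.

**Lemma 1.** *Suppose a truthful and Pareto optimal mechanism for jobs with at most $p$ task types has sharing ratio $\alpha$. Then, for jobs with at most $p$ nonzero, nonnegative demand vectors, there is a truthful, weakly Pareto optimal and non-wasteful mechanism with ratio at least $\alpha$. It is envy-free if the original mechanism is.*

**Proof:** Let $M_\tau=(1-\tau)I+(\tau/m)\mathbf 1\mathbf 1^T$. This matrix makes every demand vector positive and preserves its $L^1$-norm. Given a profile, apply $M_\tau$ to all its vectors, and let $y^\tau$ be the placement chosen by the original mechanism. These placements are bounded. The new mechanism returns their limit along a free ultrafilter on $\tau=\frac12,\frac13,\dots$, using the same ultrafilter for all profiles. The limit is feasible, and it places $x_i=\lim x_i^\tau$ jobs of user $i$.

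Let $\mathbf A_j^\tau$ be what user $j$ would consume under $y^\tau$ with its unperturbed vectors. The original mechanism gives it $M_\tau\mathbf A_j^\tau$, and the new one gives it $\mathbf A_j=\lim\mathbf A_j^\tau$. For each $\delta>0$, we have $(1-\delta)\mathbf A_j\le\mathbf A^\tau_j$ for a set of $\tau$ in the ultrafilter. Since $M_\tau$ preserves inequalities, every job $J$ satisfies

$$N(J,\mathbf A_j)\le\lim N(M_\tau J,M_\tau\mathbf A_j^\tau).$$

This gives $N(J_i,\mathbf A_i)=x_i$, and it transfers truthfulness and envy-freeness.

Capacities are positive. Hence any feasible placement, scaled by $1-\delta$, remains feasible for the perturbed jobs when $\tau$ is small. This transfers weak Pareto optimality and the sharing ratio. ∎

From now on we work with the mechanism given by Lemma 1. If $\mathbf D^t\le\lambda\mathbf D'^t$ for all $t$, then truthfulness gives job $J$ at least $1/\lambda$ times the count given to $J'$. Therefore *a user's job count is continuous in its own report, as long as the zero entries stay in the same positions*. No continuity in the other users' reports is assumed.

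**Lemma 2 (cf. [15]).** *Let $f_1,\dots,f_n$ be functions on the subsets of $U$, where $f_i(S)$ does not depend on whether $i\in S$. If $\sum_i f_i(S)=C$ for every nonempty $S$, then $\sum_if_i(\emptyset)=C$.*

**Proof:** Pairing $S$ with $S\cup\{i\}$ gives $\sum_S(-1)^{|S|}f_i(S)=0$. Sum over $i$ and use $\sum_{S\ne\emptyset}(-1)^{|S|}=-1$. ∎

### C. Analysis of Arbitrary Mechanisms

**Proposition 3 (Optimality of DRFH).** *Let $n\ge2$, $0<\eta<1$ and $\delta>0$. There is a cluster with two servers, $n+2$ resources and overlap $\eta$ on which every truthful and Pareto optimal mechanism for jobs with up to three task types has sharing ratio at most $\alpha^*(n,\eta)+\delta$.*

The idea is as follows. A user with a good sharing guarantee can pose as a job that fills the whole cluster. It thereby keeps all the extra capacity that its true job is able to unlock. We will show that truthfulness and efficiency cannot afford this for every user.

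Write $z^*=\eta/(n-1+\eta)$ and fix any $z$ with $z^*<z<\min\{\eta,\frac12\}$. The resources are CPU and resources $0,1,\dots,n$, with unit vectors $\mathbf e_c,\mathbf e_0,\dots,\mathbf e_n$. For small $\epsilon>0$, let $T=\eta-\epsilon$ and

$$\mathbf c_1=(T;\,1-\epsilon,\dots,1-\epsilon),\qquad\mathbf c_2=(1-T;\,\epsilon,\dots,\epsilon).$$

The overlap is $\eta$. Put $\rho=T(z-\epsilon)$ and $K=\lfloor(1-T)(z-\epsilon)/\epsilon\rfloor$. Choose $\epsilon$ so small that

$$K\ge n+1,\qquad\rho>(n+1)\epsilon,\tag{1}$$

$$(K+2)\epsilon\le(1-z)\min\{T,1-T\},\tag{2}$$

$$n\big((K-n)\epsilon+\rho\big)>T+K\epsilon.\tag{3}$$

This is possible because $K\epsilon\to(1-\eta)z$ and $\rho\to\eta z$. In the limit, (2) holds strictly since $z<\min\{\eta,\frac12\}$, and (3) reads $z>z^*$.

Assume, for a contradiction, that the sharing ratio is at least $nz/(1-\epsilon)$. Then *every report $J$ with $h(J)\ge1-\epsilon$ receives at least $z$ jobs*.

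All jobs in this proof have total demand $\mathbf 1$. Call a placement *loose* if it uses less than $1-T-\epsilon$ CPU on server 2. In a loose placement $\sum_ix_i<1-\epsilon$, so server 1 has spare capacity in every resource other than CPU, however the tasks are rearranged. If it also had spare CPU, all users could run more jobs there. Weak Pareto optimality thus gives the following rule.

> **(L)** A loose placement chosen by the mechanism uses all the CPU of server 1, and no feasible rearrangement of its tasks uses less.

For real $a\ge1$ and $1\le v\le n+1$, let $w=a+v$. The job $J_i(a,v)$ has three task types:

- a *private task* $(a\mathbf e_c+\mathbf e_i)/w$;
- a *common task* $(v\mathbf e_c+\mathbf e_0)/w$;
- a *filler*, equal to $\mathbf 1$ minus the other two, which needs no CPU.

The *level* of a profile of jobs $J_i(a_i,v_i)$ is $\sum_ia_i+\max_iv_i$. Such a profile is *regular* if its level is at most $K$. Note that on server 2, the private tasks of user $i$ can use at most $a_i\epsilon$ CPU, and all common tasks together at most $\epsilon\max_iv_i$.

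We first show that each user keeps the capacity unlocked by its private tasks.

**Lemma 3.** *At every regular profile, $x_i\ge a_i\epsilon+\rho>w_i\epsilon$ for all $i$.*

**Proof:** Let $x=a_i\epsilon+\rho$. Then $x>w_i\epsilon$ by (1), and $x\le K\epsilon+\rho\le z-\epsilon$. Let user $i$ report instead the tasks

$$\mathbf P=(1-T)\mathbf e_c,\qquad\mathbf Q=T\mathbf e_c+\mathbf e_i,\qquad\mathbf R=\mathbf 1-\mathbf e_c-\mathbf e_i.$$

Placing $\mathbf P$ on server 2 and the rest on server 1 shows that $h\ge1-\epsilon$. The report therefore receives $\xi\ge z$ jobs.

At most $\epsilon$ tasks of each of the types $\mathbf Q$ and $\mathbf R$ fit on server 2. So on server 1 the user holds at least $T(\xi-\epsilon)\ge\rho$ CPU, and at least $\xi-\epsilon\ge x$ of every other resource. By truthfulness, it suffices to show that it can run $x$ true jobs.

*Case 1: The placement is not loose.* On server 2, user $i$ uses at most $(1-T)\xi+\epsilon$ CPU, and the others use at most $(K-a_i)\epsilon$. Hence

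$$1-\xi\le\frac{(K+2-a_i)\epsilon}{1-T}\le1-z-\frac{a_i\epsilon}T,$$

where the second inequality follows from (2). Thus $T(\xi-\epsilon)\ge x$, and the user can run $x$ true jobs on server 1 alone.

*Case 2: The placement is loose.* By (L), all tasks $\mathbf P$ are on server 2. Moreover, the tasks $\mathbf Q$ use all of resource $i$ there. Otherwise we could move the other users' fillers to server 1 and then move a few tasks $\mathbf Q$ to server 2, contrary to (L).

So on server 2 the user holds $\epsilon$ of resource $i$ and at least $(1-T)z\ge a_i\epsilon$ CPU. It runs $w_i\epsilon$ private tasks there. The rest of $x$ true jobs needs $\rho$ CPU and at most $x$ of each other resource, which it holds on server 1. ∎

This lower bound determines the form of the allocation.

**Lemma 4.** *At a regular profile of level $L$, we have $\sum_ix_i=T+L\epsilon$, and*

$$\mathbf A_{i2}=\epsilon(a_i\mathbf e_c+\mathbf e_i)+q_i(v_i\mathbf e_c+\mathbf e_0),\qquad\mathbf A_{i1}=x_i\mathbf 1-\mathbf A_{i2}.$$

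*Here $q_i\ge0$, $\sum_iq_i=\epsilon$, and $q_i=0$ unless $v_i=\max_jv_j$.*

**Proof:** At most $K\epsilon$ CPU is used on server 2, so the placement is loose by (2). At most $w_i\epsilon$ private tasks and $w_i\epsilon$ common tasks of user $i$ fit on server 2. By Lemma 3, every user therefore has tasks of both kinds on server 1.

Fillers can be moved to server 1 at no cost in CPU. Hence (L) forces the private tasks of user $i$ to use all of resource $i$ on server 2, and the common tasks to use all of resource 0. This leaves no room there for fillers.

If a common task with non-maximal $v_i$ were on server 2, we could exchange a small amount of it for common tasks with maximal $v_j$ that use the same amount of resource 0. This would save CPU on server 1, contrary to (L). Finally, $\sum_ix_i$ equals the total CPU in use, which is $T+L\epsilon$. ∎

We next show that a user cannot change its job count while the level stays at $K$.

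**Lemma 5.** *If two profiles of level $K$ differ only in the job of user $i$, they give user $i$ the same number of jobs.*

**Proof:** Let $u=\max_{j\ne i}v_j$ and $b=K-\sum_{j\ne i}a_j$. The jobs of user $i$ that yield level $K$ are

$$J_i\big(b-\max\{u,v\},\,v\big),\qquad1\le v\le\min\{n+1,b-1\}.$$

Let $x(v)$ be the resulting job count. By Lemma 4,

$$\mathbf A_{i2}=\begin{cases}\epsilon\big((b-u)\mathbf e_c+\mathbf e_i\big),&v<u,\\ \epsilon(b\,\mathbf e_c+\mathbf e_i+\mathbf e_0),&v>u.\end{cases}$$

Take $v$ and $v'$ on the same side of $u$, and let $w=a+v$ for the job with parameter $v$. Lemma 3 gives $x(v')>w\epsilon$. Below $u$, this follows from (1) because the two jobs have the same $a$. Above $u$, they have the same $w$.

The job with parameter $v$ can therefore use the allocation for $v'$ exactly. It puts $w\epsilon$ private tasks on server 2, together with $w\epsilon$ common tasks if $v>u$, and puts the rest of $x(v')$ jobs on server 1. Truthfulness gives $x(v)\ge x(v')$, and by symmetry they are equal. Thus $x(\cdot)$ is constant on each side of $u$. Being continuous, it is constant. ∎

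At any regular profile $\theta$, user $i$ can raise the level to $K$ by increasing $a_i$. Let $\psi_i(\theta)$ be the job count it then receives. By Lemma 5, $\psi_i(\theta)$ does not depend on the job of user $i$ in $\theta$. The $n$ numbers $\psi_i(\theta)$ generally come from $n$ different profiles. The next lemma shows that they still add up as though they came from one allocation.

**Lemma 6.** *If $\theta$ is regular, all $a_i$ are integers and all $v_i=1$, then $\sum_i\psi_i(\theta)=T+K\epsilon$.*

**Proof:** By Lemma 4, the equation holds at every profile of level $K$, whatever its $a_i$ and $v_i$. Let $\theta$ have level $K-d$. We use induction on $d$, the case $d=0$ being settled.

*Case 1: $1\le d\le n$.* Let $\theta^S$ be obtained by raising $v_i$ to $1+d$ for all $i\in S$. For every nonempty $S$, this profile has level $K$, so the equation holds at $\theta^S$.

*Case 2: $d>n$.* Let $\theta^S$ be obtained by raising $a_i$ by 1 for all $i\in S$. This profile is regular, with level $K-(d-|S|)$. For nonempty $S$, the equation holds at $\theta^S$ by induction.

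In both cases, apply Lemma 2 to $f_i(S)=\psi_i(\theta^S)$. ∎

**Proof of Proposition 3:** Let $\theta$ have $a_i=v_i=1$ for all $i$. It is regular by (1). User $i$ reaches level $K$ by reporting $J_i(K-n,1)$, so Lemma 3 gives $\psi_i(\theta)\ge(K-n)\epsilon+\rho$. Together with Lemma 6, this contradicts (3). The sharing ratio is therefore below $nz/(1-\epsilon)$. Taking $z$ close to $z^*$ and $\epsilon$ small completes the proof. ∎

## V. Practical Considerations

Proposition 3 uses $n+2$ resources, three task types and a very unbalanced server. In this section, we examine how far each of these can be relaxed.

### A. Systems with Only CPU and Memory

Among mechanisms with all three essential properties of DRFH, two resources are enough. Envy-freeness takes over the role of the private tasks.

**Proposition 4 (Two resources).** *Let $n\ge2$, $0<\eta<1$ and $\delta>0$. There is a cluster with two servers, two resources and overlap $\eta$ on which every envy-free, truthful and Pareto optimal mechanism for jobs with up to three task types has sharing ratio at most $\alpha^*(n,\eta)+\delta$.*

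**Proof:** Fix $z$ with $z^*<z<\eta/(n-1)$, and let $\epsilon$ be sufficiently small. Put $T=\eta-\epsilon$, $\mathbf c_1=(T,1-\epsilon)$ and $\mathbf c_2=(1-T,\epsilon)$. As before, it suffices to rule out a ratio of at least $nz/(1-\epsilon)$. All jobs below have total demand $\mathbf 1$, so (L) applies.

Let $K=(1-T)z/\epsilon$. For $2\le v\le K$, let $J(v)$ consist of a *compute task* $(1,1/v)$ and a filler $(0,1-1/v)$. Write $x_i(S)$ for the job count of user $i$ when the users in $S$ report $J(K)$ and the rest report $J(2)$.

*Step 1: $x_i(\{i\})\ge z-3\epsilon$.* Let user $i$ report the tasks $(1-T,0)$, $(T,T/3)$ and $(0,1-T/3)$. This job has $h\ge1-\epsilon$, so it receives $\xi\ge z$ jobs. On server 1, the user holds at least $T\xi-3\epsilon$ CPU and $\xi-\epsilon$ memory. If $T\xi\ge z$, this is already enough for $z-3\epsilon$ jobs $J(K)$.

Otherwise at most $(1-T)z/T+3\epsilon$ CPU is used on server 2, and the placement is loose because $z<\eta$. By (L), all tasks $(1-T,0)$ are on server 2. Also by (L), the memory of server 2 goes to the tasks $(T,T/3)$, which use 3 units of CPU per unit of memory against 2 for the other users. User $i$ thus holds at least $(K\epsilon,\epsilon)$ there. It runs $K\epsilon$ compute tasks of $J(K)$ on server 2 and $Tz-3\epsilon$ on server 1, where the fillers also fit. The total is $z-3\epsilon$.

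*Step 2: $\sum_ix_i(\{i\})=T+K\epsilon$.* Consider any profile of jobs $J(v)$ in which some user $j$ reports $J(K)$. At most $K\epsilon$ CPU is used on server 2, so the placement is loose and the CPU of server 1 is exhausted.

User $j$ can run $x_i$ jobs in the allocation of any user $i$, by placing compute tasks as $i$ does and using the remaining memory for fillers. Envy-freeness gives $x_j\ge x_i$. If $j$ had no compute task on server 1, we would have $T/(n-1)\le x_j\le K\epsilon<z$, which is false for small $\epsilon$.

So $j$ has compute tasks on server 1, and (L) gives all the memory of server 2 to compute tasks with $v=K$. It follows that $\sum_ix_i=T+K\epsilon$, and that a user $i$ with $v<K$ receives exactly $x_i\mathbf 1$ on server 1. Every job $J(v')$ runs $x_i$ jobs in that allocation. By truthfulness, the count of a user $i\ne j$ is constant for $2\le v<K$, and by continuity it is the same at $v=K$.

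Hence $f_i(S)=x_i(S\cup\{i\})$ equals $x_i(S)$ for every nonempty $S$. Lemma 2 gives the claim.

The two steps yield $n(z-3\epsilon)\le T+(1-T)z$. Since $z>z^*$, this fails for small $\epsilon$. ∎

### B. Two Users on Arbitrary Pairs of Servers

For two users and two resources, the cluster need not be chosen adversarially.

**Proposition 5 (Two users).** *Let $n=2$. On every cluster with two servers, two resources and overlap $\eta<1$, every truthful and Pareto optimal mechanism for jobs with up to three task types has sharing ratio at most $\alpha^*(2,\eta)=2\eta/(1+\eta)$.*

**Proof:** We may assume that the ratio is positive, so that all job counts are positive. Write $\mathbf c_1=(X,1-Y)$ and $\mathbf c_2=(1-X,Y)$ with $X+Y=\eta$. Let $H(\mu,s)$ be the job with tasks

$$(\mu,\mu/s),\qquad(1-\mu,0),\qquad(0,1-\mu/s).$$

We call $s$ its *slope*. In each step below, the values of $\mu$ lie in a compact subinterval of $(\eta,1)$, and the slopes are sufficiently close to 1 for that subinterval.

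*Step 1: Efficient allocations.* Call the CPU of server 1 and the memory of server 2 *scarce*. Let $E_i=(X_i,Y_i)$ be user $i$'s part of the scarce resources, and let $V_s(E_i)=X_i+sY_i$. Counting tasks of the first type gives $\mu_ix_i\le V_{s_i}(E_i)$.

Any division of the scarce resources can be realized with equality. To see this, put the CPU-only tasks on server 2 and the memory-only tasks on server 1. They fit because $x_1+x_2<1$. Weak Pareto optimality therefore forces equality, and the division must be efficient for the two linear functions $V_{s_i}$. Thus:

- if $s_1>s_2$, then $E_1$ lies on the path $\Gamma^+$ from $(0,0)$ through $(0,Y)$ to $(X,Y)$;
- if $s_1<s_2$, then $E_1$ lies on the path $\Gamma^-$ from $(0,0)$ through $(X,0)$ to $(X,Y)$.

User $i$ holds $(X_i,x_i-Y_i)$ on server 1 and $(x_i-X_i,Y_i)$ on server 2. In this allocation, a job $H(\mu,s)$ runs

$$\min\{x_i,\ V_s(E_i)/\mu\}\tag{4}$$

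jobs. Indeed, $V_s(E_i)\le\min\{1,s\}x_i$ for slopes near 1, so only the scarce resources limit the first task type. The other two types can use whatever remains on either server.

*Step 2: Sliding.* User $i$ *slides* to slope $s$ if it changes its report to $H(V_s(E_i)/x_i,\,s)$. We claim that a slide preserving a strict order of the two slopes changes neither the job counts nor the division.

By (4), the new job runs $x_i$ jobs in the old allocation, so it receives at least $x_i$. If it received more, its scarce part would have grown along the same monotone path. By (4), the old job would then gain by making the new report. This proves the claim.

A slide from unequal slopes to equal slopes also preserves both job counts. This follows from continuity for the sliding user, and from $\mu_1x_1+\mu_2x_2=X+sY$ for the other.

*Step 3: Changing a common slope.* Let $\bar x_1,\bar x_2$ be the job counts when both users report $H(\frac{1+\eta}2,1)$. Their sum is $2\eta/(1+\eta)$, and we label the users so that $\bar x_1\le\bar x_2$. Call $(\omega,s)$ *good* if the mechanism returns these same counts at the profile

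$$H(\omega/\bar x_1,\,s),\qquad H\big((X+sY-\omega)/\bar x_2,\,s\big).$$

We claim that if $E$ lies on $\Gamma^+$ or $\Gamma^-$ and $(V_s(E),s)$ is good, then so is $(V_{s'}(E),s')$.

Choose the user whose move to slope $s'$ makes the given path the efficient one. Let it report $H(\mu',s')$ and then slide back to slope $s$, arriving at $H(\mu'',s)$. Its job count is continuous in $\mu'$, and hence so are the division and $\mu''$. Moreover, $\mu''/\mu'$ lies between 1 and $s/s'$. By the intermediate value theorem, some $\mu'$ leads back to its original job.

For this $\mu'$, Step 2 shows that the job counts before the slide are $\bar x_1,\bar x_2$. The division is $E$, since $V_s$ is one-to-one on the path. Sliding the other user to $s'$ proves the claim.

*Step 4: Going around a cycle.* Let $\Omega$ be the open interval of all $\omega$ for which $\omega/\bar x_1$ and $(\eta-\omega)/\bar x_2$ lie in $(\eta,1)$. The starting profile gives a good pair $(\omega,1)$ with $\omega\in\Omega$.

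From any such pair, move to slope $s'$ through a point $(X^+,Y^+)$ of $\Gamma^+$, and return to slope 1 through a point $(X^-,Y^-)$ of $\Gamma^-$. We reach a good pair $(\omega',1)$ with

$$\omega'=\omega+(s'-1)(Y^+-Y^-).$$

As $s'\to1$, the last factor tends to $\min\{X,Y,\omega,\eta-\omega\}>0$, uniformly on compact subsets of $\Omega$. Letting $s'$ vary on both sides of 1, we cover a neighbourhood of $\omega$ whose radius is bounded below on compact subsets. Hence $(\omega,1)$ is good for all $\omega\in\Omega$.

Since $\bar x_1\le\bar x_2$, we have $\eta\bar x_1+\bar x_2\ge\eta$, so the left endpoint of $\Omega$ is $\eta\bar x_1$. As $\omega$ approaches it, the job of user 1 has $h=\eta\bar x_1/\omega\to1$. Its job count stays at $\bar x_1\le\eta/(1+\eta)$, which gives the bound. ∎

### C. Jobs with Two Task Types

With one task type, KS has sharing ratio 1. Our last result shows that this is lost as soon as a user may split a task in two.

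**Proposition 6 (Two task types).** *Let $n\ge2$, $0<\eta<1$ and $\delta>0$. There is a cluster with two servers, $n+1$ resources and overlap $\eta$ on which every truthful and Pareto optimal mechanism for jobs with up to two task types has sharing ratio at most $n\eta/(1+(n-1)\eta)+\delta$.*

**Proof:** Let $y=\eta/(1+(n-1)\eta)$, fix $z\in(y,\eta)$, and suppose that the ratio is at least $nz$. Number the resources $0,\dots,n$, put $T=\eta-\epsilon$, and take

$$\mathbf c_1=(1-\epsilon;\,T,\dots,T),\qquad\mathbf c_2=(\epsilon;\,1-T,\dots,1-T).$$

Below, $o(1)$ refers to $\epsilon\to0$ and does not depend on the mechanism.

Let $\mathbf B_i=\epsilon\mathbf e_0+(1-T)\mathbf e_i$, and give each user $i$ the single task $\mathbf c_1+\mathbf B_i$. At most $\epsilon$ such tasks fit on server 2. Summing the constraints for resources $1,\dots,n$ shows that at most $ny$ fit on server 1. So some user $i$ receives at most $y+\epsilon$ jobs.

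Let this user report the two tasks $\mathbf c_1$ and $\mathbf B_i$. This job has $h=1$, so it receives $\xi\ge z$ jobs. At least $\xi-o(1)$ of its tasks $\mathbf c_1$ are on server 1. There, its holdings of all resources other than $i$ suffice for $z-o(1)$ true tasks. It remains to bound its holding of resource $i$ on server 1, of which a true task needs one unit.

If $\eta\xi\ge z$, or if all tasks $\mathbf B_i$ are on server 1, this holding is at least $z-o(1)$. So suppose that $\xi<z/\eta$ and that some tasks $\mathbf B_i$ are on server 2. Let $\sigma$ be the number of other users' tasks on server 1. Summing the constraints for resources other than $0$ and $i$ gives

$$\sigma\le\kappa(1-\xi)+o(1),\qquad\kappa=\frac{(n-1)\eta}{1+(n-2)\eta}<1.$$

At most $\xi+\sigma$ of resource 0 is used on server 1. At most $(1-T)\xi+o(1)$ of each of resources $1,\dots,n$ is used on server 2. Since $\xi<z/\eta<1$, none of these constraints is tight.

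If resource $i$ were not exhausted on server 1, we could move a few tasks $\mathbf B_i$ there. Server 2 would then have spare capacity in every resource, contrary to weak Pareto optimality. Hence user $i$ holds

$$T-T\sigma\ge\eta\big(1-\kappa(1-z)\big)-o(1)$$

of resource $i$ on server 1. The expression $\eta(1-\kappa(1-z))$ is strictly increasing in $z$ and equals $y$ at $z=y$. In every case, then, the lie is profitable for small $\epsilon$. Taking $z$ close to $y$ completes the proof. ∎

For $n=2$, this bound again matches DRFH. For every fixed $n$, Propositions 2 and 6 show that the best worst-case ratio with two task types is $\Theta(\eta)$.

## VI. Concluding Remarks

We have determined the best worst-case sharing ratio of deterministic, truthful and Pareto optimal mechanisms for jobs with three or more task types. Over clusters with overlap $\eta$, it is exactly $n\eta/(n-1+\eta)$, and DRFH attains it. The known improvement of DRFH to full sharing incentive therefore depends on every user having one type of task.

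Two gaps remain for $n\ge3$. We do not know the exact ratio with two task types, nor whether envy-freeness can be dropped from Proposition 4. Our impossibility results also concern two-server clusters, and they use the assumption of [1] that a user controls its resources within a server. They do not cover randomized mechanisms, or schedulers that confine each reported task to its own container.
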